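# Horizon-Free Learning of Multi-Echelon Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replenishment policies for supply networks are often trained by simulating them on historical demand trajectories. For a single location, Xie, Ma and Xin showed that time-varying base-stock levels can be learned from a number of trajectories that does not depend on the horizon $T$, however demand is correlated over time. We answer the corresponding question for echelon base-stock policies in networks. In every serial or assembly system, with arbitrary lead times and any distribution over bounded demand sequences, empirical risk minimization followed by an explicit *trimming* of the levels has estimation error $O(\log^2N/\sqrt N)$ from $N$ trajectories. The constant is free of $T$ and polynomial in the size of the network.

Uniform convergence over the policy class cannot give this rate. With $n\ge3$ echelons, the worst-case generalization error is exactly of order $\min\{T,N\}^{1/2-1/n}/\sqrt N$. Over long horizons this is $N^{-1/n}$, and an untrimmed empirical minimizer can be that far from optimal. Finally, once a warehouse serves two retailers, every learning algorithm needs, in the worst case, a number of trajectories linear in $T$.

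## 1. Introduction

Most products pass through several stocking points before they are sold. The standard control for such a system is an echelon base-stock policy, the form that Clark and Scarf (1960) proved optimal for serial systems with independent demands. Its levels have long been tuned by simulation (Glasserman and Tayur 1995). Recent methods optimize inventory policies directly on recorded trajectories (Madeka et al. 2022, Alvo et al. 2025). With one level for each stage and period, there may be far more parameters than trajectories.

Xie et al. (2024) discovered that this is harmless at a single location. The class of non-stationary base-stock policies has generalization error $O(1/\sqrt N)$ for every horizon and every demand process. We ask whether this phenomenon survives in a network, and we use their formulation:

- $\mathbf d=(d^t)_{t=1}^T$ is a demand trajectory with an unknown law $\mathcal D$, on which no independence or stationarity is imposed;
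- $\Pi$ is the class of echelon base-stock policies $S=(S_j^t)$, and $\ell(S,\mathbf d)$ is the average cost per period;
- the data are $N$ independent trajectories $\mathbf d_1,\dots,\mathbf d_N\sim\mathcal D$;
- the true and empirical risks are $R(S)=\mathbb E\,\ell(S,\mathbf d)$ and $\hat R(S)=\frac1N\sum_i\ell(S,\mathbf d_i)$.

Empirical Risk Minimization (ERM) minimizes $\hat R$ over $\Pi$. The Estimation Error (EE) of a learned policy is its risk minus $\min_\Pi R$. The Generalization Error (GE) is $\sup_\Pi(R-\hat R)$.

### 1.1. Theoretical Results: Horizon-Free Learning beyond Uniform Convergence

Let $n$ be the number of echelons. All errors below are in expectation.

1. **Serial and assembly systems.** ERM followed by trimming returns a policy in $\Pi$ with EE $O(\log^2N/\sqrt N)$, uniformly in $T$ and $\mathcal D$ (Theorem 1 and Corollary 1).
2. **Uniform convergence.** For $n\ge3$, the worst-case GE is $\Theta(\min\{T,N\}^{1/2-1/n}/\sqrt N)$. There are instances in which an exact empirical minimizer has EE $\Omega(N^{-1/n})$ (Corollary 2 and Theorem 3).
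3. **Distribution systems.** With one warehouse and two retailers, every learner has worst-case EE $\Omega(\min\{1,\sqrt{T/N}\})$ (Theorem 4).

Over long horizons, therefore, making in-sample costs accurate to $\epsilon$ for all policies takes order $\epsilon^{-n}$ trajectories. Finding an $\epsilon$-optimal policy takes only $\epsilon^{-2}$, up to logarithms. The exponent 2 is already necessary for one stage (Qin et al. 2026). We do not know whether the logarithms are needed.

### 1.2. Practical Insights

The analysis identifies what overfits. It is a high level that is followed by a long stretch in which the policy would not bring in that much fresh stock. On an unseen trajectory, such a level can pull old inventory downstream, where it then sits. Trimming lowers these levels, and it costs little on every demand path.

The guarantee does not require exact optimization. A policy produced by any training method can be checked and repaired by simulation in polynomial time (Remark 1).

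The direction in which a network branches also matters. Adding suppliers or echelons increases the data requirement only polynomially. Adding a second demand point can make it grow with the horizon.

## 2. Literature Review

### 2.1. Comparison with Existing Theoretical Results

For one location and independent demands, Levi et al. (2007) and Cheung and Simchi-Levi (2019) give sample bounds polynomial in $T$. The closest work to ours is Xie et al. (2024), who remove both the dependence on $T$ and the independence assumption. Qin et al. (2026) and Han et al. (2026) prove matching lower bounds and treat censored data. Both papers concern one location with independent demands.

For serial systems, Zhang et al. (2025) analyze sample average approximation in an infinite-horizon discounted model with a single unknown demand distribution. For time-varying echelon levels and arbitrary demand, the best earlier bound that we know is the generic one for Lipschitz stochastic programs (e.g., Shalev-Shwartz et al. 2009). Table 1 summarizes the comparison.

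**Table 1. Worst-case errors under arbitrary demand, for a fixed network.**

| System | Earlier | This paper |
|---|---|---|
| One stage: EE and GE | $\Theta(1/\sqrt N)$ | |
| Serial or assembly: EE | $O(\sqrt{T/N})$ | $O(\log^2N/\sqrt N)$ |
| Serial or assembly, $n\ge3$: GE | $O(\sqrt{T/N})$ | $\Theta(\min\{T,N\}^{1/2-1/n}/\sqrt N)$ |
| Two retailers: EE of any learner | | $\Omega(\min\{1,\sqrt{T/N}\})$ |

### 2.2. Further Related Work

**Multi-echelon inventory theory:** Rosling (1989) relates assembly systems to the serial model. Following individual units through a network, as we do in Lemma 1, goes back to Axsäter (1990) and Muharremoglu and Tsitsiklis (2008).

**Learning theory:** From Xie et al. (2024) we take the decomposition of the loss by period and the passage from shattering to a GE lower bound. Our main proof uses localization (Bartlett et al. 2005) in the offset form of Liang et al. (2015). Gaps between learnability and uniform convergence are known in stochastic convex optimization (Shalev-Shwartz et al. 2009, Feldman 2016). Here such a gap appears in a classical policy class.

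## 3. Model and Preliminaries

An *assembly network* has stages $1,\dots,J$ that form a tree rooted at stage 1, which serves the customers. Write $a\to j$ if $a$ supplies $j$. One unit at $j$ requires one unit from each supplier. A stage without suppliers buys from an ample outside source. A *serial system* is a network that is a path.

Orders of stage $j$ arrive after $L_j\in\mathbb Z_{\ge0}$ periods. Over all paths from a leaf to the root, let $n$ be the largest number of stages and $L$ the largest total lead time. We call $n$ the *depth*. Demands lie in $[0,U]$ and are backlogged. Put $H=(L+1)U$ and $\Pi=[0,H]^{J\times T}$.

Let $D^t=\sum_{u<t}d^u$, and let $Q_j^t$ be the total quantity ordered by stage $j$ through period $t$. The system starts empty, so we set $Q_j^t=S_j^t=d^t=0$ for $t\le0$. Under policy $S$, stage $j$ raises its echelon inventory position $Q_j^t-D^t$ toward $S_j^t$, as far as its suppliers' stock allows:
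$$
Q_j^t=\max\Big\{Q_j^{t-1},\ \min\big\{S_j^t+D^t,\ \min_{a\to j}Q_a^{t-L_a}\big\}\Big\}
=\max_{u\le t}\ \min\big\{S_j^u+D^u,\ \min_{a\to j}Q_a^{u-L_a}\big\}. \tag{1}
$$

The echelon net inventory at the end of period $t$ is $I_j^t=Q_j^{t-L_j}-D^{t+1}$. Given echelon holding costs $h_j\ge0$ and a backlogging cost $b\ge0$, the loss is
$$
\ell(S,\mathbf d)=\frac1T\sum_{t=1}^T\Big(\sum_jh_jI_j^t+p\,[-I_1^t]^+\Big),\qquad p=b+\sum_jh_j. \tag{2}
$$

A *$j$-schedule* assigns an integer period $u_a$ to every stage $a$ in the subtree rooted at $j$, with $u_a\le u_{a'}-L_a$ whenever $a\to a'$. Unrolling (1) gives
$$
Q_j^t=\max_{j\text{-schedules with }u_j\le t}\ \min_a\,\big(S_a^{u_a}+D^{u_a}\big). \tag{3}
$$
Thus $Q_j^t$ is nondecreasing in $S$ and 1-Lipschitz in the maximum norm. The latest possible schedule and the bound $S\le H$ show that
$$
Q_j^{t-L_j}\ge D^{t-L}\qquad\text{and}\qquad |I_j^t|\le H. \tag{4}
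$$

Throughout, $C$ denotes an absolute constant and $C_n$ a constant depending only on $n$. Their values may change from line to line.

### 3.1. Rademacher Complexity, Pseudo-Dimension, and Pseudo$_\gamma$-Dimension

A function class $\mathcal F$ *$\gamma$-shatters* $\mathbf d_1,\dots,\mathbf d_m$ if there are thresholds $z_i$ with the following property. For every $A\subseteq\{1,\dots,m\}$, some $f\in\mathcal F$ has $f(\mathbf d_i)>z_i+\gamma$ for $i\in A$ and $f(\mathbf d_i)\le z_i-\gamma$ for $i\notin A$. The largest such $m$ is $\mathrm P_\gamma\text{-dim}(\mathcal F)$. The case $\gamma=0$ is the Pseudo-dimension, $\mathrm{P\text{-}dim}(\mathcal F)$.

Write $Pf$ and $P_Nf$ for the true and empirical means of $f$. With independent uniform signs $\varepsilon_i$, let $\mathfrak R(\mathcal F)=\mathbb E\sup_f\frac1N\sum_i\varepsilon_if(\mathbf d_i)$. Symmetrization, Dudley's entropy integral, and Theorem 1.2 of Rudelson and Vershynin (2006) give the following known bound.

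**Proposition 1.** *For every uniformly bounded class $\mathcal F$,*
$$
\mathbb E\sup_{f\in\mathcal F}(P-P_N)f\le2\,\mathfrak R(\mathcal F)\le\frac C{\sqrt N}\int_0^\infty\sqrt{\mathrm P_\gamma\text{-dim}(\mathcal F)}\,d\gamma .
$$

We also need an offset inequality in the style of Liang et al. (2015).

**Proposition 2 (Proved in Section EC.2.1).** *Let $\mathcal G$ be a class of functions with values in $[0,2\gamma]$. Suppose that it has at most $e^{\mathcal E}$ distinct restrictions to any $N$ points. Then, for $s\in\{-1,1\}$,*
$$
\mathbb E\sup_{g\in\mathcal G}\big\{s(P-P_N)g-\gamma^{-1}P_Ng^2\big\}\le8\gamma\mathcal E/N .
$$

## 4. Theoretical Results

Section 4.1 contains the main learning guarantee. Sections 4.2 and 4.3 determine the rate of uniform convergence. Section 4.4 treats distribution systems.

### 4.1. Trimmed ERM for Serial and Assembly Systems

Fix a policy $S$ and an integer $\tau\ge L+1$. For $1\le u\le T-\tau$, define
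$$
W_j^u(\tau)=\max\big\{\min_aS_a^{u_a}:\ (u_a)\text{ is a }j\text{-schedule contained in }[u,u+\tau]\big\}.
$$
This is what stage $j$ would order during $[u,u+\tau]$ if the system started empty in period $u$ and saw no demand. It can therefore be computed by running (1). Set $W_j^u(\tau)=0$ for $u\le0$. By (3),
$$
Q_j^{u+\tau}\ge W_j^u(\tau)+D^u . \tag{5}
$$

For $\gamma>0$, let $S[\tau,\gamma]\in\Pi$ be the policy obtained by replacing $S_j^u$ with
$$
\min\{S_j^u,\ W_j^u(\tau)+\gamma\}
$$
for all $j$ and all $u\le T-\tau$.

Put $K=\lceil\log_2N\rceil$, $\tau_k=(L+1)2^k$, and $\gamma_k=H\sqrt N\,2^{-k}$. The *trimmed policy* is the coordinatewise minimum
$$
S^\downarrow=\min_{0\le k\le K}S[\tau_k,\gamma_k].
$$
It depends on the data only through $S$ and $N$. We also record how much a single trim can improve the empirical risk:
$$
\Delta(S)=\max_{0\le k\le r\le K}\big\{\hat R(S)-\hat R(S[\tau_k,\gamma_r])\big\}.
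$$
Since $S[\tau_0,\gamma_0]=S$, we have $\Delta(S)\ge0$. Every empirical minimizer has $\Delta(S)=0$.

**Theorem 1 (Proved in Section EC.2.3).** *There is an absolute constant $C$ such that, for every assembly network, all lead times and costs, every $T$, every $\mathcal D$ on $[0,U]^T$, and every $N\ge4$,*
$$
\mathbb E\sup_{S\in\Pi}\big\{R(S^\downarrow)-\hat R(S)-C\Delta(S)\log N\big\}\le C\,pH\,Jn(L+1)\frac{\log^2N}{\sqrt N}.
$$

Here $pH$ is the scale of the loss. The proof rests on the fact that trimming creates little backlog, even when the levels oscillate wildly. We prove this fact first.

**Lemma 1.** *Let $S'$ be the coordinatewise minimum of $S[\tau,\gamma]$ over a finite set of pairs $(\tau,\gamma)$. On every trajectory,*
$$
\frac1T\sum_{t=1}^T\Big([-I_1^t(S')]^+-[-I_1^t(S)]^+\Big)\le\sum_{(\tau,\gamma)}\frac{J(L+1)H^2}{\tau\gamma}.
$$

**Proof.** Index the units of product by $\theta>0$. For $\theta\le Q_j^T$, let $u_j(\theta)$ be the first period $u$ with $Q_j^u\ge\theta$ under $S$, and put $l_j(\theta)=\theta-D^{u_j(\theta)}$. By (1), the periods $u_a(\theta)$ in the subtree of $j$ form a $j$-schedule, and
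$$
l_a(\theta)\le S_a^{u_a(\theta)}\le H. \tag{6}
$$
Say that $(\tau,\gamma)$ *blocks* $\theta$ at $j$ if $u=u_j(\theta)\le T-\tau$ and $l_j(\theta)>W_j^u(\tau)+\gamma$.

Suppose this happens. Take any $\theta'\ge\theta+H$ with $u_j(\theta')\le u+\tau$. For every $a$ in the subtree of $j$, (6) gives
$$
D^{u_a(\theta')}\ge\theta'-H\ge\theta>D^u .
$$
So the whole schedule of $\theta'$ lies in $[u,u+\tau]$. Its levels are at least $l_a(\theta')\ge l_j(\theta')$. Consequently,
$$
l_j(\theta')\le W_j^u(\tau)<l_j(\theta)-\gamma .
$$

Now consider the units blocked at $j$ whose periods $u_j(\theta)$ fall in a given window of $\tau$ periods. Within one coset of $H\mathbb Z$, their values $l_j$ lie in $(\gamma,H]$ and differ pairwise by more than $\gamma$. Each coset thus contains at most $H/\gamma$ of them. Integrating over cosets bounds their measure by $H^2/\gamma$. At most $T/\tau$ windows cover the periods $1,\dots,T-\tau$. Hence the units that $(\tau,\gamma)$ blocks at some stage have measure at most $JTH^2/(\tau\gamma)$.

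The extra backlog in period $t$ is the measure of the units satisfying
$$
Q_1^{t-L_1}(S')<\theta\le\min\{Q_1^{t-L_1}(S),\,D^{t+1}\}.
$$
Each such unit is blocked somewhere. Otherwise its schedule, inserted in (3), would give $Q_1^{t-L_1}(S')\ge\theta$. By (4), it also lies in $(D^{t-L},D^{t+1}]$, which happens for at most $L+1$ values of $t$. Summing over $t$ proves the lemma. $\square$

The rest of the argument runs as follows. Between an inventory level under $S[\tau,\gamma]$ and the same level under $S$, we place a function with only $O(Jn\tau)$ parameters, up to an error of about $\gamma$ (Lemma 2). If $\Delta(S)=0$, trimming cannot save more holding cost than it adds in backlog. Lemma 1 then shows that this function is within mean square distance about $1/\tau$ of the inventory level on the sample.

Each scale $\tau$ therefore contributes an error of about $\sqrt{\tau\cdot\tau^{-1}/N}=1/\sqrt N$. At large scales, the sample is too small to rule out rare large differences. The final trimming caps those differences.

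Since $\mathbb E\min_\Pi\hat R\le\min_\Pi R$, Theorem 1 gives our main conclusion.

**Corollary 1.** *Suppose that $\hat R(\hat S)\le\min_\Pi\hat R+\epsilon$. Then*
$$
\mathbb E\,R(\hat S^\downarrow)-\min_{S\in\Pi}R(S)\le C\,pH\,Jn(L+1)\frac{\log^2N}{\sqrt N}+C\epsilon\log N .
$$

**Remark 1.** Start from any data-dependent policy. While $\Delta(S)>pH/\sqrt N$, replace $S$ by the trim that attains $\Delta(S)$. Since $|\ell|\le2pH$, this stops within $4\sqrt N$ steps. Then output $S^\downarrow$. By Theorem 1, its expected true risk exceeds the expected *in-sample* risk of the starting policy by at most $CpHJn(L+1)\log^2N/\sqrt N$. We make no claim that ERM itself can be solved efficiently.

**Remark 2.** If $T\le(L+1)\sqrt N$, then $S^\downarrow=S$. In this range Corollary 1 applies to plain ERM.

### 4.2. Generalization Error of Echelon Base-Stock Policies: Upper Bound

The full class also generalizes at a horizon-free rate, but the exponent depends on the depth.

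**Theorem 2 (Proved in Section EC.2.4).** *Fix $t$ and any $H>0$. Let $\mathcal I$ be the class of functions $I_1^t(S,\cdot)$ in a serial system with at most $n$ stages and levels in $[0,H]$.*

*(a) If the levels are restricted to a set of $M$ values containing $0$, the resulting subclass has Pseudo-dimension at most $4\binom{M+n}{n}$.*

*(b) $\mathrm P_\gamma\text{-dim}(\mathcal I)\le C_n(H/\gamma)^n$ for $0<\gamma\le H$.*

*(c) $\mathrm{P\text{-}dim}(\mathcal I)\le C_nT$.*

The proof compares the inventory with a threshold by means of a decision tree whose shape depends on neither $S$ nor $T$. The outcomes on a sample are determined by how many trajectories stop at each node.

**Corollary 2 (Proved in Section EC.2.5).** *For every assembly network of depth $n\ge3$ and every $\mathcal D$,*
$$
\mathbb E[\mathrm{GE}]\le C_n\,pHJ\,\frac{\min\{T,N\}^{1/2-1/n}}{\sqrt N}.
$$

### 4.3. Generalization Error of Echelon Base-Stock Policies: Lower Bound

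**Theorem 3 (Proved in Section EC.2.6).** *Fix an assembly network of depth $n\ge3$.*

*(a) For any $U$, any lead times, and any costs with $h_1>0$, there are $c>0$ and $T_0$ such that, for all $T\ge T_0$ and $N\ge1$,*
$$
\sup_{\mathcal D}\mathbb E[\mathrm{GE}]\ge c\,\frac{\min\{T,N\}^{1/2-1/n}}{\sqrt N}.
$$

*(b) Let $U=b=h_1=1$, and let all other costs and all lead times be zero. There is $c>0$ such that the following holds for every large $N$. For some $T$ and $\mathcal D$, with probability at least $1/2$, some exact empirical minimizer has EE at least $cN^{-1/n}$.*

The construction gives the network about $M^n$ separate switches, each of size about $1/M$. The timing of demand selects one switch, and the resulting inventory is held for the rest of the horizon.

Part (b) uses ties among empirical minimizers. It shows that Corollary 1 fails without trimming, but it leaves open whether a suitable tie-breaking rule would suffice.

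### 4.4. Distribution Systems

Consider a warehouse that supplies two retailers, with zero lead times, backlogging, and no returns or lateral shipments. An echelon base-stock policy first raises the net inventory of the whole system to $S_0^t$. It then ships from the warehouse to raise the net inventory of retailer $j$ to $S_j^t$. If stock is short, the warehouse ships all it has, under any rationing rule.

Let demands and levels lie in $[0,1]$. Charge unit holding and backlogging costs at retailer 1 and no other costs.

**Theorem 4 (Proved in Section EC.2.7).** *Let $T\ge6$ and $N\ge1$. For every learner, including one that outputs a randomized non-anticipating policy of any form, there is a demand distribution under which its expected risk exceeds that of the best echelon base-stock policy by at least*
$$
\frac1{96}\min\Big\{\frac12,\sqrt{\frac T{128N}}\Big\}.
$$

In the hard instance, demand migrates from retailer 1 to retailer 2 at a random time. Each shipment to retailer 1 carries its own small risk of being stranded. The learner must estimate $\Theta(T)$ such risks separately.

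---

# Electronic Companion

## EC.1. An Instructive Construction

We build the policies and trajectories used in Theorem 3. Take $U=1$ and, for now, zero lead times. Label a longest path $n\to\cdots\to1$. Stages off this path always have level 1, so they never constrain an order. Fix an integer $M\ge2$ and put $\delta=1/(2M)$ and $V=\binom{M+n}n$.

**Periods.** A *word* is a nondecreasing sequence of at most $n$ letters from $\{0,\dots,M-1\}$. There are $V-1$ nonempty words. Of these, $m=\binom{M+n-1}n$ have length $n$, and we call them *full*. Write $\nu|_a$ for the prefix of $\nu$ of length $a$.

Order the words lexicographically, with each prefix before its extensions. Give each nonempty word one period, with time running through the words in *decreasing* order. After the period of each one-letter word $(k)$, insert $\lceil V/M\rceil$ *idle* periods.

*Block $k$* consists of these idle periods and the periods of the words beginning with $k$. The blocks occupy fewer than $3V$ periods in total. The rest of the horizon is the *tail*. The *baseline* is $w^t=\frac12+k\delta$ in block $k$, and $w^t=\frac12$ in the tail.

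**Policies.** The policy $w$ uses level $w^t$ at every stage of the path. Given a bit $\sigma_\nu\in\{0,1\}$ for each full word $\nu$, the policy $S^\sigma$ differs from $w$ as follows.

- In the period of $(k_1,\dots,k_a)$ with $a<n$, stage $a$ has level $\frac12+(k_a+1)\delta$.
- In the period of a full word $\nu=(k_1,\dots,k_n)$, stage $n$ has level $\frac12+(k_n+\sigma_\nu)\delta$.
- In the tail, every stage except stage 1 has level 1.

**Trajectories.** The trajectory $\mathbf d^*$ has demand $w^t$ in every period. For a full word $\nu=(k_1,\dots,k_n)$, the trajectory $\mathbf d^\nu$ agrees with $\mathbf d^*$ before the period of $\nu$. From that period on it is zero, except for a demand of $(k_{a+1}-k_a)\delta$ in the period just before that of $\nu|_a$, for each $1\le a<n$.

Thus $\mathbf d^\nu\le\mathbf d^*$. All levels are at least $w^t$, so none of these policies incurs backlog on these trajectories.

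Let $y^t=Q_1^t-D^t$ be the position of stage 1.

**Claim.** *Under both $w$ and $S^\sigma$, we have $y^t=w^t$ throughout $\mathbf d^*$, and on $\mathbf d^\nu$ before the period of $(k_1)$. On $\mathbf d^\nu$, from that period on, $y^t=\frac12+k_1\delta$ under $w$, and $y^t=\frac12+(k_1+\sigma_\nu)\delta$ under $S^\sigma$.*

**Proof.** The statements for $w$ are immediate. Consider $S^\sigma$. Initially, and after any demand of at least $\frac12$, all positions are at most $\frac12$. In every period, stage 1 or stage 2 has the baseline level, so the next position of stage 1 is $w^t$. This covers $\mathbf d^*$, and it covers $\mathbf d^\nu$ through the period of $\nu$. The level of stage 1 then stays at the baseline until the period of $(k_1)$.

In the period $t$ of $(k_1)$, formula (3) expresses $y^t$ as the maximum over schedules of $\min_a\{S_a^{u_a}-(D^t-D^{u_a})\}$. If $u$ is the period of a word $\mu$ with $\nu|_{a-1}<\mu\le\nu|_a$ and $a\ge2$, then
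$$
D^t-D^u=(k_a-k_1)\delta .
$$
The prefixes of $\nu$ therefore give a schedule of value $w^t+\sigma_\nu\delta$.

Conversely, consider a schedule of value greater than $w^t$. It uses no period before that of $\nu$, because a demand of at least $\frac12$ would intervene. It also uses no baseline level. Hence each stage $a$ uses the period of a word $\mu_a$ of length $a$, where
$$
(k_1)=\mu_1<\dots<\mu_n\le\nu .
$$

We show by induction that $\mu_a\ge\nu|_a$. Otherwise $\nu|_{a-1}<\mu_a<\nu|_a$, so the last letter of $\mu_a$ is below $k_a$. Its term is then at most $\frac12+k_a\delta-(k_a-k_1)\delta=w^t$, a contradiction. Thus $\mu_n=\nu$, and the value is at most $w^t+\sigma_\nu\delta$.

Afterward there is no demand, and the levels of stage 1 are at most $\frac12+k_1\delta$. So $y^t$ does not change. $\square$

**General lead times.** Stretch each period into a round of $L+1$ periods, and place its demand in the last period $e$ of the round. Let $\Lambda_j$ be the sum of the lead times on the path from $j$ to 1, including both ends. Stage $j$ uses its prescribed level in period $e-\Lambda_j$, and level 0 in the other periods of the round.

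Each order then arrives exactly when the next stage orders, or when demand occurs. Since there is no backlog, the zero levels trigger no orders. The quantities ordered in each round are therefore the same as above.

## EC.2. Missing Proofs

In Sections EC.2.2, EC.2.3 and EC.2.5, we rescale quantities so that $H=1$, and we write (2) as
$$
\ell=\sum_\alpha s_\alpha c_\alpha f_\alpha .
$$
Each period $t$ contributes $J$ *holding terms* $f_\alpha=I_j^t$, with $c_\alpha=h_j/T$ and $s_\alpha=1$. It also contributes one *backlog term* $f_\alpha=\min\{I_1^t,0\}$, with $c_\alpha=p/T$ and $s_\alpha=-1$. Every $f_\alpha$ lies in $[-1,1]$ and is nondecreasing in $S$. Moreover, $\sum_\alpha c_\alpha\le2p$.

### EC.2.1. Proof of Proposition 2

Put $\lambda=1/\gamma$ and $\tilde g=sg+\lambda g^2/2$, so that $|\tilde g|\le2g$. Then
$$
s(P-P_N)g-\lambda P_Ng^2=(P-P_N)\tilde g-\tfrac\lambda2(P+P_N)g^2\le(P-P_N)\tilde g-\tfrac\lambda8(P+P_N)\tilde g^2 .
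$$
Replace $P$ by an independent sample using Jensen's inequality, and swap the two samples coordinatewise at random. This bounds the expected supremum by $\frac2N\mathbb E\sup_gX_g$, where
$$
X_g=\sum_i\big(\varepsilon_i\tilde g(\mathbf d_i)-\tfrac\lambda8\tilde g(\mathbf d_i)^2\big).
$$
Given the sample, $\mathbb E\,e^{\lambda X_g/4}\le1$, because $\cosh x\le e^{x^2/2}$. There are at most $e^{\mathcal E}$ distinct variables $X_g$. Hence $\mathbb E\sup_gX_g\le4\mathcal E/\lambda$. $\square$

### EC.2.2. Approximation with Few Parameters

**Lemma 2.** *Let $N\ge4$. For each $\alpha$ there are functions of $(S,\mathbf d)$,*
$$
-1=\phi_{\alpha,0}\le\phi_{\alpha,1}\le\dots\le\phi_{\alpha,K}\le f_\alpha,
$$
*such that the following hold for every $k$.*

*(i) For all $\gamma>0$, $\ \phi_{\alpha,k}(S,\mathbf d)\ge f_\alpha(S[\tau_k,\gamma],\mathbf d)-\gamma-2^{1-k}$.*

*(ii) For any $N$ trajectories, the array $(\phi_{\alpha,k'}(S,\mathbf d_i))_{k'\le k,\,i\le N}$ takes at most $\exp(CJn\tau_k\log N)$ values as $S$ ranges over $\Pi$.*

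**Proof.** The case $k=0$ is trivial. Fix $k\ge1$, and write $\tau=\tau_k$ and $W_j^u=W_j^u(\tau)$. A bar denotes rounding down to a multiple of $2^{-k}$. For $v\le T$, define recursively from the leaves
$$
\Phi_j^v=\max\Big\{\max_{u\le v-\tau}\big(\bar W_j^u+\bar D^u\big),\ \ \max_{v-\tau<u\le v}\min\big\{\bar S_j^u+\bar D^u,\ \min_{a\to j}\Phi_a^{u-L_a}\big\}\Big\}.
$$
Comparison with (1) gives, by induction from the leaves,
$$
Q_j^v(S[\tau,\gamma])-\gamma-2^{1-k}\le\Phi_j^v\le Q_j^v(S). \tag{7}
$$
Indeed, the terms with $u>v-\tau$ are handled by the induction hypothesis and $S[\tau,\gamma]\le S$. For $u\le v-\tau$, the upper bound follows from (5). The lower bound holds because the trimmed level is at most $W_j^u+\gamma$.

Let $j$ and $t$ be the stage and period of the term $\alpha$. Define $\phi'_k$ by replacing $Q_j^{t-L_j}$ in $f_\alpha$ with
$$
\max\{\Phi_j^{t-L_j},\ D^{t+1}-1\}. \tag{8}
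$$
Set $\phi_{\alpha,k}=\max_{1\le k'\le k}\phi'_{k'}$. The ordering of these functions and property (i) follow from (4) and (7).

To prove (ii), put $t_0=t-n\tau-L$. Unrolling $\Phi_j^{t-L_j}$ calls $\Phi_a^v$ only when $v-\tau\ge t_0$. So $\Phi_j^{t-L_j}$ is a fixed max–min expression in two kinds of quantities.

The first kind consists of $\bar S_a^u+\bar D^u$ and $\bar W_a^u+\bar D^u$ with $t_0<u\le t$. These involve at most $2J(n\tau+L)$ rounded levels, each with $2^k+1$ possible values.

The second kind consists of one quantity for each stage:
$$
Z_a=\max_{u\le t_0}\big(\bar W_a^u+\bar D^u\big)=\max_l\big(l+\bar D^{u(a,l)}\big).
$$
Here $l$ runs over the grid in $[0,1]$, and $u(a,l)$ is the last period $u\le t_0$ with $\bar W_a^u=l$. The term is omitted if there is no such period.

Taking a maximum with $D^{t+1}-1$ distributes over maxima and minima. Since $l\le1$, we may therefore replace $\bar D^u$ in $Z_a$ by $\max\{\bar D^u,D^{t+1}-2\}$ without changing (8). On each trajectory, this is a nondecreasing function of $u\le t_0$ with at most $2^{k+1}+1$ jumps. On the $N$ trajectories together, each $u(a,l)$ thus has at most $N2^{k+2}$ distinguishable choices, including omission.

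Since $2^k\le2N$, the logarithm of the number of restrictions of $\phi'_k$ is at most
$$
2J(n\tau+L)\log(2^k+1)+J(2^k+1)\log(N2^{k+2})\le CJn\tau_k\log N .
$$
Summing these geometrically increasing bounds over $k'\le k$ gives (ii). $\square$

### EC.2.3. Proof of Theorem 1

**Step 1: a surrogate loss.** For $0\le k<K$, define
$$
g_{\alpha,k}=\min\{\phi_{\alpha,k+1}-\phi_{\alpha,k},\,2\gamma_k\}\in[0,2\gamma_k],\qquad \psi_\alpha=-1+\sum_{k<K}g_{\alpha,k}.
$$
Because $N\ge4$, we have $2^{1-k}\le\gamma_k$. Lemma 2(i) then gives $f_\alpha(S^\downarrow)\le\phi_{\alpha,k}(S)+2\gamma_k$ for all $k\le K$.

If no increment is truncated, then $\psi_\alpha=\phi_{\alpha,K}$. If $k$ is the first truncated one, then $\psi_\alpha\ge\phi_{\alpha,k}+2\gamma_k$. In both cases,
$$
f_\alpha(S^\downarrow)-2\gamma_K\le\psi_\alpha(S)\le f_\alpha(S), \tag{9}
$$
and $\gamma_K\le1/\sqrt N$.

Since $\tau_k\gamma_k=(L+1)\sqrt N$, Lemma 1 gives
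$$
\sum_{\text{backlog terms}}c_\alpha\big(f_\alpha(S)-f_\alpha(S^\downarrow)\big)\le pJ(K+1)/\sqrt N .
$$
Let $\tilde\ell=\sum_\alpha s_\alpha c_\alpha\psi_\alpha$. By (9) and the last display, both $\ell(S^\downarrow)-\tilde\ell(S)$ and $\tilde\ell(S)-\ell(S)$ are at most $p(J(K+1)+2)/\sqrt N$ on every trajectory. Therefore
$$
R(S^\downarrow)-\hat R(S)\le\frac{CpJK}{\sqrt N}+\sum_{k<K}\sum_\alpha c_\alpha s_\alpha(P-P_N)g_{\alpha,k}(S). \tag{10}
$$

**Step 2: empirical second moments.** Fix $k\le r\le K$ and let $S'=S[\tau_k,\gamma_r]$. Passing from $S$ to $S'$ lowers the holding part of $\hat R$ by some $A\ge0$, and raises the backlog part by some $B\ge0$. By definition, $A-B\le\Delta(S)$. By Lemma 1, $B\le pJ2^{-k}/\gamma_r$. Hence
$$
\sum_\alpha c_\alpha P_N\big(f_\alpha(S)-f_\alpha(S')\big)=A+B\le\Delta(S)+2pJ2^{-k}/\gamma_r. \tag{11}
$$

Put $x_\alpha=[f_\alpha(S)-\phi_{\alpha,k}(S)-2^{1-k}]^+$. Lemma 2 gives
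$$
[x_\alpha-\gamma_r]^+\le f_\alpha(S)-f_\alpha(S'),\qquad g_{\alpha,k}\le2\min\{x_\alpha,\gamma_k\}+2^{1-k}. \tag{12}
$$

For every $x\ge0$,
$$
\min\{x,\gamma_k\}^2\le4\gamma_K^2+16\sum_{r=k}^K\gamma_r[x-\gamma_r]^+ . \tag{13}
$$
This is clear if $x\le2\gamma_K$. Otherwise take the least $r\ge k$ with $2\gamma_r\le x$. Its summand is at least $\gamma_r^2$, and $\min\{x,\gamma_k\}\le4\gamma_r$.

Combine (11)–(13), using $\sum_{r\ge k}\gamma_r\le2\gamma_k$ and $2^{-k}/\gamma_k=1/\sqrt N$. This gives
$$
\frac1{\gamma_k}\sum_\alpha c_\alpha P_Ng_{\alpha,k}^2
\le\frac C{\gamma_k}\Big(p\gamma_K^2+p4^{-k}+\sum_{r=k}^K\big(\gamma_r\Delta(S)+pJ2^{-k}\big)\Big)
\le C\Big(\Delta(S)+\frac{pJK}{\sqrt N}\Big). \tag{14}
$$

**Step 3: uniform deviations.** Define
$$
Y_{\alpha,k}=\sup_{S\in\Pi}\big\{s_\alpha(P-P_N)g_{\alpha,k}(S)-\gamma_k^{-1}P_Ng_{\alpha,k}(S)^2\big\}.
$$
The functions $g_{\alpha,k}$ do not depend on the sample. Proposition 2 and Lemma 2(ii) yield
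$$
\mathbb E\,Y_{\alpha,k}\le\frac{C\gamma_kJn\tau_{k+1}\log N}N\le\frac{CJn(L+1)\log N}{\sqrt N}.
$$
By (10) and (14), simultaneously for all $S\in\Pi$,
$$
R(S^\downarrow)-\hat R(S)-CK\Delta(S)\le\frac{CpJK^2}{\sqrt N}+\sum_{k<K}\sum_\alpha c_\alpha Y_{\alpha,k}.
$$
Take expectations, and use $\sum_\alpha c_\alpha\le2p$ and $K\le C\log N$. Restoring the scale $H$ completes the proof. $\square$

### EC.2.4. Proof of Theorem 2

It suffices to treat the system $n\to\cdots\to1$. Fix $m$ trajectories and thresholds $z_i$, and put $\theta_i=z_i+D_i^{t+1}$. We count the possible patterns of the events $Q_1^{t-L_1}>\theta_i$.

**(a)** Let the permitted levels be $0=s_1<\dots<s_M$. Consider the tree of nondecreasing words of length at most $n$ over $\{1,\dots,M\}$. Including the empty word, it has $V=\binom{M+n}n$ nodes.

Given $S$, set $u(\emptyset)=t$. Let $u(k_1,\dots,k_a)$ be the last period $u\le u(k_1,\dots,k_{a-1})-L_a$ with $S_a^u\ge s_{k_a}$. Trajectory $i$ *passes* this word if that period $u$ exists and $s_{k_a}+D_i^u>\theta_i$. Each trajectory starts at the empty word and repeatedly moves to the child with the smallest last letter that it passes. It stops when there is none.

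We claim that $Q_1^{t-L_1}>\theta_i$ exactly when trajectory $i$ reaches length $n$. If it does, the periods on its route form a schedule, and (3) gives the inequality.

Conversely, let $(u_a)$ be a schedule with $u_1\le t-L_1$ and $S_a^{u_a}+D_i^{u_a}>\theta_i$ for all $a$. Let $k_a^*$ be the least $k$ with $s_k+D_i^{u_a}>\theta_i$. These letters are nondecreasing in $a$, and $s_{k_a^*}\le S_a^{u_a}$.

We show by induction that the trajectory reaches a word of length $a$ whose last letter is at most $k_a^*$ and whose period is at least $u_a$. Appending $k_a^*$ to the previous word on the route gives a child with period at least $u_a$, which the trajectory passes. The chosen child has a letter that is no larger, and therefore a period that is no earlier. This proves the claim.

For a fixed letter $k$, the sets $\{i:s_k+D_i^u>\theta_i\}$ are nested in $u$ and do not depend on $S$. Suppose we know which trajectories reach a node and which of them go to its earlier children. Then the set that goes to the next child is determined by its size.

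All these sizes are determined by the number of trajectories that stop at each of the $V$ nodes. The number of patterns is therefore at most
$$
\binom{m+V}V\le\big(e(1+m/V)\big)^V,
$$
which is less than $2^m$ when $m\ge4V$.

**(b)** Round all levels down to multiples of $\gamma$. This lowers $I_1^t$ by an amount in $[0,\gamma]$. A $\gamma$-shattered set is thus shattered by the rounded class. Apply (a) with $M\le1+H/\gamma$.

**(c)** In a shattered set, every $\theta_i\ge0$, because $Q_1^{t-L_1}\ge0$. Put $u_0(i)=t$. Let $u_a(i)$ be the last period $u\in[1,u_{a-1}(i)-L_a]$ with $S_a^u+D_i^u>\theta_i$, if one exists. By (3), $Q_1^{t-L_1}>\theta_i$ exactly when $u_n(i)$ exists.

For fixed $u$, the sets $\{i:s+D_i^u>\theta_i\}$ are nested in $s$. Given $u_{a-1}(\cdot)$, the sets $\{i:u_a(i)=u\}$ for $u=T,T-1,\dots,1$ are therefore successively determined by their sizes. So there are at most $\binom{m+T}T^n$ patterns. Shattering requires $2^{m/T}\le(e(1+m/T))^n$, which gives $m\le C_nT$. $\square$

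### EC.2.5. Proof of Corollary 2

By (1), $Q_j^v>\theta$ exactly when there is a last period $u\le v$ with $S_j^u+D^u>\theta$, and $Q_a^{u-L_a}>\theta$ for all $a\to j$. By induction, $I_j^t$ is the minimum, over the at most $J$ paths from a leaf to $j$, of the corresponding serial functions. Each of these lies in $[-1,1]$.

Let $\mathcal I$ be one such serial class. Suppose a subclass has Pseudo-dimension at most $C_nv$, where $v\ge1$. By Proposition 1 and Theorem 2(b), its Rademacher complexity is at most
$$
\frac{C_n}{\sqrt N}\int_0^1\min\{\gamma^{-n/2},\sqrt v\}\,d\gamma\le\frac{C_nv^{1/2-1/n}}{\sqrt N},
$$
where we used $n\ge3$.

If $T\le N$, apply this to $\mathcal I$ with $v=T$, using Theorem 2(c). Otherwise, round the levels down to multiples of $N^{-1/n}$. This changes each function by at most $N^{-1/n}$, and Theorem 2(a) permits $v=N$. In both cases,
$$
\mathfrak R(\mathcal I)\le C_n\min\{T,N\}^{1/2-1/n}/\sqrt N .
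$$

Composition with a 1-Lipschitz function does not increase $\mathfrak R$ (Shalev-Shwartz and Ben-David 2014, Lemma 26.9). Since $\min\{f,g\}=(f+g-|f-g|)/2$, the complexity of a minimum of two classes is at most the sum of their complexities. Each class $\{s_\alpha f_\alpha(S,\cdot):S\in\Pi\}$ therefore has complexity at most $J$ times the last bound. Apply Proposition 1 to each term and sum with the weights $c_\alpha$. $\square$

### EC.2.6. Proof of Theorem 3

**(a)** Rescale so that $U=1$, and use the construction of Section EC.1 with general lead times. Put $T_1=3V(L+1)$, and suppose that $T\ge4pT_1/h_1$.

Compare $S^\sigma$ on $\mathbf d^\nu$ with the policy $S^{\mathbf 0}$ whose bits are all zero. Neither incurs backlog. By (3), each $I_j^t$ is larger under $S^\sigma$ by an amount in $[0,\delta]$. For $t>T_1$, the difference is zero for $j\ne1$, and it is $\sigma_\nu\delta$ for $j=1$ by the Claim.

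The difference in loss is thus at least $\frac34h_1\delta$ if $\sigma_\nu=1$, and at most $\frac14h_1\delta$ if $\sigma_\nu=0$. So the loss lies at least $h_1\delta/4$ above or below
$$
z_\nu=\ell(S^{\mathbf 0},\mathbf d^\nu)+h_1\delta/2,
$$
according to the bit $\sigma_\nu$.

Let $\mathcal D$ be uniform on the $m$ trajectories $\mathbf d^\nu$, and let $N_\nu$ be their sample counts. Choose $\sigma_\nu=1$ exactly when $N_\nu/N<1/m$. The sum $\sum_\nu(1/m-N_\nu/N)z_\nu$ has mean zero. Therefore
$$
\mathbb E[\mathrm{GE}]\ge\frac{h_1\delta}4\sum_\nu\mathbb E\Big|\frac1m-\frac{N_\nu}N\Big|\ge\frac{h_1\delta}{16}\min\Big\{1,\sqrt{\frac mN}\Big\}.
$$
For $N\ge m$, the last step uses the bound $\mathbb E|X-Nq|\ge\sqrt{Nq(1-q)/2}$, valid for $X\sim\mathrm{Bin}(N,q)$ with $1/N\le q\le1-1/N$ (Berend and Kontorovich 2013). For $N<m$, it uses the expected unseen mass $(1-1/m)^N\ge1/4$.

Take $M=\max\{2,\lfloor c'\min\{T,N\}^{1/n}\rfloor\}$. For small $c'$ and large $T_0$, the requirement $T\ge4pT_1/h_1$ holds. Since $m\ge M^n/n!$ and $\delta=1/(2M)$, part (a) follows.

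**(b)** Let $M$ be the least integer with $m\ge2N$, so that $M=\Theta(N^{1/n})$. Let $T=6V$. The loss is now $\frac1T\sum_t|y^t-d^t|$.

Call a distribution on $\mathbf d^*$ and the $\mathbf d^\nu$ *balanced* if, for each $k$, the words beginning with $k$ have total mass at most $1/(10M)$. We first show that $w$ minimizes the risk under every balanced distribution.

Take any $S\in\Pi$ and put $e^t=|y^t(S,\mathbf d^*)-w^t|$. Then $\ell(S,\mathbf d^*)=\frac1T\sum_te^t$, while $\ell(w,\mathbf d^*)=0$. Let $\bar e_k$ be the average of $e^t$ over the idle periods of block $k$. Then
$$
\sum_k\bar e_k\le6M\,\ell(S,\mathbf d^*).
$$

Since $\mathbf d^\nu\le\mathbf d^*$, formula (3) gives $y^t(S,\mathbf d^\nu)\ge w^t-e^t$. The trajectory $\mathbf d^\nu$ has no demand from the idle periods of block $k_1$ onward. After that block, therefore, $y^t(S,\mathbf d^\nu)\ge\frac12+k_1\delta-\bar e_{k_1}$. Comparing with the Claim gives
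$$
\ell(S,\mathbf d^\nu)\ge\ell(w,\mathbf d^\nu)-\ell(S,\mathbf d^*)-\bar e_{k_1}.
$$
Under a balanced distribution, the risk of $S$ thus exceeds that of $w$ by at least
$$
\Big(\frac9{10}-\frac1{10}-\frac6{10}\Big)\ell(S,\mathbf d^*)\ge0 .
$$

Now let $\mathcal D$ spread mass $\eta=1/(20n)$ uniformly over the $\mathbf d^\nu$ and put the rest on $\mathbf d^*$. The fraction of full words with a given first letter is at most $\binom{M+n-2}{n-1}/m\le n/M$. Each such group therefore has mass at most $1/(20M)$.

By Chebyshev's inequality and a union bound, the empirical distribution is unbalanced with probability at most $400M^2\eta/N$. Since $n\ge3$, this is below $1/2$ for large $N$.

When the empirical distribution is balanced, set $\sigma_\nu=1$ exactly for the unseen words. By the Claim, $S^\sigma$ and $w$ have the same loss on every sampled trajectory. So $S^\sigma$ is an empirical minimizer.

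At least half of the full words are unseen. On each of their trajectories, $S^\sigma$ holds $\delta$ more than $w$ for at least half of the horizon. Hence $R(S^\sigma)-R(w)\ge\eta\delta/4=\Omega(N^{-1/n})$. $\square$

### EC.2.7. Proof of Theorem 4

Let $m=\lfloor T/6\rfloor$. For $c=1,\dots,m$, *cycle $c$* consists of periods $3c-2$, $3c-1$ and $3c$. Put $T_c=T-3c+1\ge T/2$ and $\epsilon=\min\{1/2,\sqrt{T/(128N)}\}$.

**Demand.** For $s\in\{-1,1\}^m$, let $Z\in\{1,\dots,m,\infty\}$ have hazard rates $q_c=\mathbb P(Z=c\mid Z\ge c)$ given by
$$
\frac{q_c}{1-q_c}=\frac{1+s_c\epsilon}{T_c}.
$$
Then $q_c\le3/T$, so $\mathbb P(Z>c)\ge1/2$ for all $c\le m$. Retailer 1 has unit demand in period $3c$ of each cycle $c<Z$. Retailer 2 has unit demand in period $3c-2$ of each cycle $c>Z$. There is no other demand.

**Any policy.** On the event $\{Z\ge c\}$, the demand history before period $3c$ is deterministic. Clip the post-shipment net inventory of retailer 1 in that period to $[0,1]$, and let $x_c$ be its mean over the policy's randomization.

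If $Z>c$, the expected cost in period $3c$ is at least $1-x_c$. If $Z=c$, the stock is never sold, and it costs at least $T_cx_c$ in expectation. The expected total cost is therefore at least
$$
\sum_c\big[\mathbb P(Z>c)(1-x_c)+\mathbb P(Z=c)T_cx_c\big]=\sum_c\mathbb P(Z>c)(1+s_c\epsilon x_c). \tag{15}
$$

**An echelon base-stock policy.** Let $\sigma_c=\mathbb I\{s_c=-1\}$. Set $S_0^{3c-2}=1$ and $S_1^{3c}=\sigma_c$, and set all other levels to zero.

In each cycle $c\le Z$, the first period clears any backlog and leaves one unit at the warehouse. Retailer 1 then receives $\sigma_c$ in the third period. If $\sigma_Z=1$, retailer 1 keeps that unit and never receives another. If $\sigma_Z=0$, then in each later cycle retailer 2 takes the warehouse's only unit in the second period, so retailer 1 receives nothing.

The two retailers never request stock at the same time, so the rationing rule is irrelevant. This policy attains (15) with $x=\sigma$. The learner's excess risk is thus at least
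$$
\frac\epsilon{2T}\sum_c|x_c-\sigma_c| .
$$

**Testing.** We finish with Assouad's method. Flipping $s_c$ changes only the hazard rate of cycle $c$, say from $q$ to $q'$. We have $|q-q'|\le2\epsilon/T_c$ and $q'(1-q')\ge1/(8T_c)$. The relative entropy between the two laws of one trajectory is at most
$$
\frac{(q-q')^2}{q'(1-q')}\le\frac{64\epsilon^2}T .
$$
For $N$ trajectories it is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For uniformly random $s$, it follows that $\mathbb E|x_c-\sigma_c|\ge1/4$ for every $c$. So for some $s$, the expected excess risk is at least $\epsilon m/(8T)\ge\epsilon/96$. $\square$
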